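# The Price of Zero Constraint Violation in Expectation and with High Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained reinforcement learning seeks a near-optimal policy that respects several cost constraints. Bai et al. (2022) obtained zero expected violation from $\tilde O(ISAH^2/(\varphi^2\epsilon^2))$ simulator calls. Here $I$, $S$ and $A$ count constraints, states and actions, $H$ is the effective horizon, $\varphi$ is the Slater margin, and $\epsilon$ is the accuracy. We determine, up to one logarithmic factor, how far this bound can be improved. The answer depends on a number $\Delta$ that measures how much the available cost vectors differ between states. Zero violation in expectation has sample complexity $\tilde\Theta(SAH(1+\Delta/\varphi)^2/\epsilon^2)$. With two or more constraints, zero violation with high probability costs a further **additive** term $\tilde\Theta(H\log I/(\varphi^2\epsilon^2))$. The two guarantees therefore separate when costs depend only on the action. In that case $\Delta=0$, and even equality constraints can be met exactly in expectation at the unconstrained rate, while no finite budget meets them with high probability.

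## 1 Introduction

A reinforcement learning agent must often earn reward while limiting its use of power, bandwidth or service effort. Such tasks are modeled as constrained Markov decision processes (CMDPs). When the transitions are learned from samples, estimation error can make the returned policy infeasible.

Bai et al. (2022) address this by tightening the constraints inside a stochastic primal-dual method. Their policy is feasible in expectation over the training data. Vaswani et al. (2022) require feasibility with high probability instead. In both results, the sample size for the whole model is multiplied by $1/\varphi^2$.

The service and flow costs in the queueing experiment of Bai et al. are functions of the action alone. Unknown dynamics still determine how often a feedback policy uses each action, so feasibility remains a statistical problem. Existing lower bounds do not cover such costs, and high-probability lower bounds do not cover the guarantee in expectation. We therefore ask: *"How many samples does each form of zero violation require, and when must the Slater margin multiply the size of the model?"*

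Our contributions are as follows.

- We prove a lower bound of order $SAH(1+\Delta/\varphi)^2/\epsilon^2$ that applies to the guarantee in expectation (Theorem 1). For *every* cost table with $\Delta>0$, some thresholds force $\Omega(1/\varphi^2)$ samples at long horizons (Theorem 2).
- We construct action-only costs for which high-probability feasibility needs $\Omega(H\log I/(\varphi^2\epsilon^2))$ samples (Theorem 3).
- We match Theorems 1 and 3 with one algorithm (Theorem 4). Its main new step turns an approximate occupancy measure into a policy. For action-only costs, this step introduces no bias in any constraint.

| Costs | In expectation | With high probability |
|---|---|---|
| Action-only | $\dfrac{SAH}{\epsilon^2}$, even if $\varphi=0$ | $\dfrac{SAH}{\epsilon^2}+\dfrac{H\log I}{\varphi^2\epsilon^2}$ |
| Mismatch at most $\Delta$ | $\dfrac{SAH}{\epsilon^2}\Big(1+\dfrac\Delta\varphi\Big)^2$ | $\dfrac{SAH}{\epsilon^2}\Big(1+\dfrac\Delta\varphi\Big)^2+\dfrac{H\log I}{\varphi^2\epsilon^2}$ |

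*Table 1: Minimax sample complexity up to one logarithmic factor. The last column assumes $2\le I\le2^{\min\{S,A\}}$. Values are normalized by $1-\gamma$ throughout the paper.*

## 2 Related work

**Unconstrained RL.** The minimax rate with a generative model is $\tilde\Theta(SAH/\epsilon^2)$ (Azar et al. 2013). Our hard instances use their device of slowly exiting states, together with the change of measure of Auer et al. (2002).

**Constrained RL.** The closest result is that of Vaswani et al. (2022). For one general constraint and high-probability feasibility, they prove the rate $\tilde\Theta(SAH/(\varphi^2\epsilon^2))$. Buckley et al. (2025) extend the upper bound to several constraints, at a factor $I^3$. Chen et al. (2022) show that a Slater condition cannot in general be dropped in offline learning. For factored models, Lu (2026) confines the $1/\varphi^2$ cost to the transition rows that can influence a constraint. In our setting, every row may influence the constraints through the policy.

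**Primal-Dual and Online Optimization.** The first stage of our algorithm follows the randomized primal-dual scheme of Wang (2020) and the tightening of Bai et al. (2022). Its updates are log-barrier mirror descent (see Wei and Luo 2018) and the online Newton step (Hazan et al. 2007). We reproduce their standard analyses.

**Resource Allocation.** The second stage shares a finite stock among episodes, as in bandits with knapsacks (Badanidiyuru et al. 2018), but spends the stock exactly. Its analysis uses the recursion of Lindley (1952) and a hitting estimate modeled on the classical maximal and capacitary inequalities for Markov chains.

## 3 Problem Formulation

A CMDP has $S$ states, $A$ actions, a kernel $P$, an initial law $\rho$ and a discount factor $\gamma\in(0,1)$. Its reward is $r(s,a)\in[0,1]$, and its cost vector is $g(s,a)\in[-1,1]^I$. Put $H=1/(1-\gamma)$. Policies may be randomized and history-dependent. Define
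$$\lambda^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a),\qquad J_f(\pi)=\sum_{s,a}\lambda^\pi(s,a)f(s,a).$$
The occupancy measures $\lambda^\pi$ form a convex polytope (Altman 1999). Vector inequalities are coordinatewise. Let
$$J^*_\kappa=\max\{J_r(\pi):J_g(\pi)\ge\kappa\mathbf 1\},\qquad J^*=J_0^*.$$
The CMDP has *margin* $\varphi\ge0$ if some policy satisfies $J_g\ge\varphi\mathbf 1$.

The learner knows $\varphi$ and every part of the CMDP except $P$. It makes at most $T$ adaptive queries, each returning a draw from $P(\cdot|s,a)$, and outputs a policy $\hat\pi$. We study two guarantees.

- **(E)** $\mathbb EJ_g(\hat\pi)\ge0$ and $\mathbb EJ_r(\hat\pi)\ge J^*-\epsilon$.
- **(P)** With probability at least $1-\delta$, both $J_g(\hat\pi)\ge0$ and $J_r(\hat\pi)\ge J^*-\epsilon$.

Guarantee (E) is that of Bai et al. (2022, Theorem 3).

**Definition 1 (Mismatch).** The mismatch of $g$ is the least $\Delta\ge0$ with the following property. For all $s,s',a$, there is a distribution $p$ on actions with
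$$\sum_{a'}p(a')g(s',a')\ge g(s,a)-\Delta\mathbf 1.$$

The mismatch is at most $2$ and can be computed from $g$ by linear programming. It is unchanged when constant thresholds are subtracted from the costs. It is zero for action-only costs.

Let $T_{\rm E}$ and $T_{\rm P}$ be the least budgets that achieve (E) and (P), respectively, on all CMDPs with the given sizes, discount factor and margin, and with mismatch at most $\Delta$. For $T_{\rm P}$ we take $\delta=1/10$.

## 4 Lower Bounds

Throughout this section,
$$S\ge3,\quad A\ge4,\quad\gamma\ge\tfrac12,\quad0<\varphi\le\tfrac18,\quad0\le\Delta\le2,\quad0<\epsilon\le10^{-6}.\tag{1}$$
We write $c_0>0$ for a universal constant. The proofs are in Appendix A.

### 4.1 State-Dependent Costs

Under (E), a learner may offset violation on one data set by slack on another. The first theorem limits what this can gain.

**Theorem 1.** For every $I\ge1$,
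$$\min\{T_{\rm E},T_{\rm P}\}\ge c_0\frac{SAH}{\epsilon^2}\Big(1+\frac\Delta\varphi\Big)^2.$$
For $\Delta=0$, the bound holds with action-only costs.

The dependence on the margin is not confined to specially designed costs.

**Theorem 2 (Every cost table).** Let $c(s,a)\in[0,\frac12]^I$ have positive mismatch. There are $b\in\mathbb R^I$, $\gamma_1<1$ and $\varphi_1,c_1>0$, depending only on $c$, such that the following holds. If $\gamma\ge\gamma_1$ and $\varphi\le\varphi_1$, then any learner with $\mathbb EJ_g(\hat\pi)\ge0$ on all CMDPs with costs $g=c-b$ and margin $\varphi$ needs at least $c_1/\varphi^2$ queries.

### 4.2 Action-Only Costs

When $\Delta=0$, the margin disappears from Theorem 1. Guarantee (P) meets a second obstruction: the learner must estimate the cost its policy incurs in some states and cancel that cost in another.

**Theorem 3.** For $I\ge2$, even with action-only costs,
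$$T_{\rm P}\ge c_0\frac{H\min\{S,A,\log I\}}{\varphi^2\epsilon^2}.$$

## 5 Algorithm Development

The algorithm has two stages. The first finds a distribution $\bar\lambda$ on state-action pairs that satisfies the cost constraints exactly and the flow equations approximately. The second converts it into a policy.

For $\kappa\le\varphi$, let $K$ be the set of distributions $\lambda$ on pairs with $\langle\lambda,g^i\rangle\ge\kappa$ for all $i$. Put $\psi(\lambda)=-\sum_x\log\lambda(x)$, where the sum omits pairs that vanish throughout $K$. Let $D_\psi$ be its Bregman divergence. Define the restarted kernel $Q(\cdot|x)=\gamma P(\cdot|x)+(1-\gamma)\rho$, and let $e_s$ be the unit vector of state $s$.

**Algorithm 1 (Target search).** *Parameters:* $\kappa$, $\omega\in(0,1]$ and $T_0$.

1. Set $\lambda^1=\arg\min_K\psi$, $v^1=0$ and $G_0=\mathrm{Id}$.
2. For $t=1,\dots,T_0$:
   - Draw $x_t=(s_t,a_t)\sim\lambda^t$ and $s_t'\sim Q(\cdot|x_t)$.
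   - Set $b_t=e_{s_t'}-e_{s_t}$, $d_t=\langle b_t,v^t\rangle$, $Z_t=d_t+\omega r(x_t)/H$ and $G_t=G_{t-1}+b_tb_t^\top$.
   - Set $\lambda^{t+1}=\arg\max_{\lambda\in K}\{\frac{Z_t}4\frac{\lambda(x_t)}{\lambda^t(x_t)}-D_\psi(\lambda,\lambda^t)\}$.
   - Let $v^{t+1}$ be the projection of $v^t-(1+d_t)G_t^{-1}b_t$ onto $[0,1]^S$ in the norm $\|\cdot\|_{G_t}$.
3. Return $\bar\lambda=T_0^{-1}\sum_{t\le T_0}\lambda^t$.

Write $\bar\lambda(s,a)=\bar\mu(s)\pi(a|s)$, choosing $\pi$ arbitrarily where $\bar\mu(s)=0$. Put $f_\pi(s)=\sum_a\pi(a|s)f(s,a)$. Playing $\pi$ directly would bias the costs, because its true state occupancy $\mu$ differs from $\bar\mu$.

We instead give $N$ simulated episodes a common stock $N\bar\mu$ and make them spend all of it. An episode that reaches an out-of-stock state spends its remaining time imitating states with surplus stock. Definition 1 makes this possible. For every distribution $z$ on states, it gives a stationary policy $\pi^z$, computable without samples, such that
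$$g_{\pi^z}(s')\ge\sum_sz(s)g_\pi(s)-\Delta\mathbf 1\qquad\text{for all }s'.\tag{2}$$

**Algorithm 2 (Stock rounding).** *Parameters:* $N$ and $\ell$.

1. Set $U=N\bar\mu$.
2. For $k=1,\dots,N$, start an episode at $s_0\sim\rho$. At time $t$:
   - If $t<\ell$ and $U(s_t)\ge(1-\gamma)\gamma^t$, subtract $(1-\gamma)\gamma^t$ from $U(s_t)$. Play $a_t\sim\pi(\cdot|s_t)$ and query the next state.
   - Otherwise *switch*. Let $z$ be the distribution proportional to $(U-(N-k)\bar\mu)_+$, subtract $\gamma^tz$ from $U$, and record $m_k=\gamma^t$. The episode follows $\pi^z$ from now on and needs no further simulation.
3. Let $\pi_k$ be the policy that follows the rule of episode $k$, starting from the stock that episode received. Return the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_N$, and $\hat m=N^{-1}\sum_km_k$.

At time $t$ of episode $k$, the total stock is $N-k+\gamma^t$. The surplus $(U-(N-k)\bar\mu)_+$ therefore has mass at least $\gamma^t$. So a switch is well defined and removes only surplus. The stock stays nonnegative and ends at exactly zero. Algorithm 2 uses at most $N\ell$ queries.

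## 6 Convergence Analysis

We bound the error of the target, then the loss from rounding, and finally the values of the returned policy. The proofs are in Appendix B.

### 6.1 Analysis in Occupancy Space

For $(s,a)\sim\lambda$ and $s'\sim Q(\cdot|s,a)$, define
$$R_\lambda(v)=\mathbb E[v(s')-v(s)],\qquad\mathcal E_\lambda(v)=\mathbb E[(v(s')-v(s))^2],$$
$$W(\lambda)=\max_{v\in[0,1]^S}\{R_\lambda(v)-3\mathcal E_\lambda(v)\}\ge0.$$
The flow equations say that $R_\lambda\equiv0$ when $\lambda$ is an occupancy measure. Thus $W$ measures flow error.

**Lemma 1 (Target).** Algorithm 1 satisfies
$$\mathbb E\Big[\langle\bar\lambda,r\rangle-\frac H\omega W(\bar\lambda)\Big]\ge J_\kappa^*-\omega-\frac{17SAH\log(1+2T_0)}{\omega T_0}.$$

### 6.2 Analysis of the Rounding

In this subsection $\bar\lambda\in K$ is fixed and $W=W(\bar\lambda)$. Small flow error means that $\pi$ rarely reaches a state that it overuses.

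**Lemma 2 (Hitting estimate).** For $x\in(0,1]$, let $\mathcal D_x=\{s:\bar\mu(s)\le(1-x)\mu(s)\}$. Let $\tau$ be the first time that $\pi$, started from $\rho$, is in $\mathcal D_x$. Then $\mathbb E\gamma^\tau\le60HW/x^2$.

**Lemma 3 (Rounding).** Algorithm 2 satisfies
$$\mathbb EJ_g(\hat\pi)\ge(\kappa-\Delta\,\mathbb E\hat m)\mathbf 1,\qquad\mathbb EJ_r(\hat\pi)\ge\langle\bar\lambda,r\rangle-\mathbb E\hat m,$$
$$\mathbb E\hat m\le\gamma^\ell+62\sqrt{HW+S/N}.$$

When $\Delta=0$, the first inequality has no error term. Expected feasibility then holds at every sample size, and more samples serve only to improve the reward.

### 6.3 Analysis in Policy Space

Put $B=1+2\Delta/\varphi$, with $B=1$ when $\Delta=0$, and $L=\log(2SAHB/\epsilon)$.

**Theorem 4 (Zero violation).** Let $\epsilon,\delta\in(0,1)$.

(a) If $\varphi>0$, or if $\varphi=\Delta=0$, then (E) is achieved with $O(SAHB^2L/\epsilon^2)$ queries.

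(b) If $\varphi>0$, then (P) is achieved with
$$O\Big(\frac{HL}{\epsilon^2}\Big[SAB^2+\frac{\log(2I/\delta)}{\varphi^2}\Big]\log\frac2\delta\Big)$$
queries.

Theorems 1, 3 and 4 give the first corollary. Theorems 2 and 4(a) give the second.

**Corollary 1 (Minimax rates).** Under (1), every entry of Table 1 is tight up to a factor $O(L)$.

**Corollary 2 (No margin).** Fix a cost table $c(s,a)\in[0,\frac12]^I$ with $S\ge3$ and $A\ge4$. Guarantee (E) can be achieved with a budget independent of the margin, for all thresholds, discount factors and accuracies, if and only if $c$ has mismatch zero.

For example, suppose each action must be used for a prescribed fraction of discounted time. These are action-only constraints with $\varphi=0$. They can be met exactly in expectation, with $\epsilon$-optimal reward, from $\tilde O(SAH/\epsilon^2)$ samples. In contrast, letting $\varphi\to0$ in Theorem 3 shows that no finite budget achieves (P) on all feasible action-only problems with $I\ge2$.

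## 7 Conclusion

The bound of Bai et al. can be improved to $\tilde O(SAH(1+\Delta/\varphi)^2/\epsilon^2)$, and no further. For costs of the kind used in their queueing experiment, their guarantee needs no Slater condition. High-probability feasibility adds a term of order $H\log I/(\varphi^2\epsilon^2)$, which is not multiplied by the size of the model.

The lower bounds hold for all policies. Our matching policy carries a stock vector, whereas that of Bai et al. is stationary, and we do not know whether stationary policies attain the same rates. We claim the additive term is necessary only for $I\ge2$. Our bounds concern samples, and each iteration of Algorithm 1 solves two convex programs.

## Appendix A: Proofs for Section 4

### A.1 A testing lemma

Put $u=(1-\gamma)/\gamma\le\min\{1,2/H\}$. Consider *waiting states* $1,\dots,k$ and an absorbing state $o$. Action $a$ at state $j$ leads to $o$ with probability $u\,\xi(j,a)$, and otherwise stays at $j$.

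Fix $0<\zeta\le1/4$ and disjoint, possibly empty, action sets $\mathcal A_1,\dots,\mathcal A_n$ with $n\ge2$. For $\theta\in[n]^k$, set
$$\xi(j,a)=\tfrac12-\zeta\,\mathbf 1\{a\in\mathcal A_{\theta_j}\}.$$
No other part of the model depends on $\theta$.

**Lemma 4.** Let $\theta$ be uniform and $T\le knH/(4096\zeta^2)$. Every estimator using at most $T$ queries has $k^{-1}\sum_j\mathbb P(\hat\theta_j\ne\theta_j)\ge1/4$.

*Proof.* Let $T_j$ count the queries at state $j$, and put $t=8T/k$. At most $k/8$ states have $T_j>t$.

Fix $j$ and condition on the other coordinates of $\theta$. Halt the estimator, with no guess, before any query that would make $T_j>t$. Let $\mathbb P_i$ be the law of this run when $\theta_j=i$. Let $\mathbb P_0$ be its law when $\xi(j,\cdot)\equiv1/2$.

The Bernoulli divergence satisfies $\mathrm{kl}(p\|p')\le(p-p')^2/(p'(1-p'))$. Hence each query in $\{j\}\times\mathcal A_i$ contributes at most $8u\zeta^2\le16\zeta^2/H$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$. Other queries contribute nothing. By disjointness, $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le16t\zeta^2/H$. The inequalities of Pinsker and Jensen give
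$$\mathbb P(\hat\theta_j=\theta_j,\ T_j\le t)\le\frac1n+\sqrt{\frac{8t\zeta^2}{nH}}\le\frac58.$$
The expected fraction of correct coordinates is thus at most $5/8+1/8$. ∎

### A.2 Proof of Theorem 1

Take $k=S-1$, $n=A$ and $\mathcal A_i=\{i\}$, with $\rho$ uniform on the waiting states. For a policy, let $w$ be the total occupancy of the waiting states. Let $\beta$ be the total occupancy of pairs $(j,a)$ with $a\ne\theta_j$.

The flow equation at $j$ reads $\sum_a\lambda(j,a)(1+\xi(j,a))=1/k$. Summing over $j$ gives
$$w=V(1-\zeta\beta),\qquad V=(3/2-\zeta)^{-1}\in[\tfrac23,\tfrac45].\tag{3}$$

**Few samples force $\mathbb E\beta\ge1/6$.** Let $\lambda^0$ be the occupancy measure of $\hat\pi$ under the kernel with $\xi\equiv1/2$. Every history that stays at $j$ is at least as likely under the true kernel, so $\lambda^{\hat\pi}(j,a)\ge\lambda^0(j,a)$. Also, $\sum_a\lambda^0(j,a)=2/(3k)$.

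Draw $\hat\theta_j$ with probabilities proportional to $\lambda^0(j,\cdot)$, which depend only on $\hat\pi$. If $T\le kAH/(4096\zeta^2)$, Lemma 4 gives $\mathbb E\beta\ge\frac23\cdot\frac14$.

**Either guarantee forces $\mathbb E\beta<1/6$.** We use one constraint, repeated $I$ times.

If $\Delta\le4\varphi$, set $g\equiv\varphi$, $r=\mathbf 1\{s\ne o\}$ and $\zeta=30\epsilon$. By (3),
$$J^*-J_r=V\zeta\beta\ge20\epsilon\beta.$$

If $\Delta>4\varphi$, set $\zeta=600\varphi\epsilon/\Delta$ and
$$r=\mathbf 1\{(s,a)=(o,1)\},\qquad g=\varphi+\tfrac\Delta4(\mathbf 1\{s\ne o\}-V)-5\varphi r.$$
Then $|g|\le1$, and the mismatch is $\Delta/4$. By (3), $J_g=\varphi-\frac\Delta4V\zeta\beta-5\varphi J_r$. A policy with $\beta=J_r=0$ shows that the margin is $\varphi$. State $o$ has occupancy at least $1/5$, so $J^*=1/5$. Therefore
$$J^*-J_r-\frac{J_g}{5\varphi}=\frac{\Delta V\zeta}{20\varphi}\beta\ge20\epsilon\beta.$$

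In both cases, (E) implies $\mathbb E\beta\le1/20$. Since $\beta\le1$, (P) implies $\mathbb E\beta\le1/20+1/10<1/6$. Hence $T>kAH/(4096\zeta^2)$. Finally, $\zeta\le750\epsilon/(1+\Delta/\varphi)\le1/4$ in both cases. ∎

### A.3 Proof of Theorem 2

Let $C_s=\operatorname{conv}\{c(s,a)\}_a-\mathbb R_+^I$. Positive mismatch gives two states, labeled $1$ and $2$, with $C_1\not\subseteq C_2$.

The polyhedron $C_2$ is full-dimensional, and its outward facet normals are nonnegative. So it has a facet $F$ with normal $\nu\ge0$, $\|\nu\|_1=1$, such that $h_1>h_2$, where $h_s=\max_{y\in C_s}\langle\nu,y\rangle$.

Choose a cost vector $y_1$ of state $1$ with $\langle\nu,y_1\rangle=h_1$. The facet $F$ has a vertex, which is a cost vector. Choose $y_2$ in the relative interior of $F$, within distance $1/2$ of that vertex. Put $b=(y_1+y_2)/2$. Then $g=c-b$ has entries in $[-1,1]$.

Make states $1$ and $2$ absorbing and start at a third state $0$. Action $a$ leads to state $1$ with probability $p_a$, and otherwise to state $2$. Let $p_a(x)$ be the solution $p$ of
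$$(1-\gamma)\langle\nu,c(0,a)\rangle+\gamma(ph_1+(1-p)h_2)=\langle\nu,b\rangle+x.$$
As $(\gamma,x)\to(1,0)$, we have $p_a(x)\to1/2$. For $p=p_a(x)$, the vector
$$y=\frac{b+x\mathbf 1-(1-\gamma)c(0,a)-\gamma py_1}{\gamma(1-p)}$$
satisfies $\langle\nu,y\rangle=h_2$ and tends to $y_2$. Thus, for $(\gamma,x)$ near $(1,0)$, we have $p_a(x)\in[\frac14,\frac34]$ and $y\in F$ for every $a$. If $p_a=p_a(x)$, a policy that starts with $a$ can then attain $J_g\ge x\mathbf 1$.

In model $\theta\in\{1,2\}$, let $p_\theta=p_\theta(\varphi)$, and let $p_a=p_a(-3\varphi)$ for $a\ne\theta$. Both models have margin $\varphi$. A policy that first plays $\theta$ with probability $q$ has $\langle\nu,J_g\rangle\le\varphi(4q-3)$. Zero expected violation requires $\mathbb Eq\ge3/4$ in each model.

The two transcript laws are therefore at total variation distance at least $1/2$. Each $p_a$ differs between the models by at most $8\varphi/(h_1-h_2)$. Their divergence is thus $O(T\varphi^2/(h_1-h_2)^2)$, and Pinsker's inequality completes the proof. ∎

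### A.4 Proof of Theorem 3

**Construction.** Put $k=\min\{S-2,\lfloor(A-2)/2\rfloor,\lfloor\log_2I\rfloor\}\ge1$. Use the model of A.1 with $n=2$, $\mathcal A_1=\mathcal A$, $\mathcal A_2=\emptyset$ and $\zeta=2400\varphi\epsilon\le1/20$. Transitions now do not depend on actions, so write $\xi_j=\xi(j,\cdot)$.

Add an absorbing state $o'$. Start at $o'$ with probability $1/2$, and otherwise at a uniform waiting state. Any remaining states are unreachable.

The actions include $j^+$ and $j^-$ for $j\le k$, and two actions called *idle* and *buy*. Put $\phi(j^\pm)=\pm e_j\in\mathbb R^k$, and $\phi=0$ for all other actions. For each $\sigma\in\{\pm1\}^k$, impose the action-only cost
$$g^\sigma(a)=\varphi-8\varphi\,\mathbf 1\{a=\text{buy}\}+\tfrac12\langle\sigma,\phi(a)\rangle\in[-1,1].$$
Repeat constraints to obtain $I$ of them. Feasibility means
$$\tfrac12\|J_\phi\|_1\le\varphi-8\varphi\,\lambda(\text{buy}).\tag{4}$$
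Always playing *idle* gives margin $\varphi$.

The *preferred* action $a^*(s)$ is $j^+$ at $j$, *idle* at $o$, and *buy* at $o'$. Preferred actions earn reward $1$, and all others earn $0$. By (4), $J^*\le1/2+1/8$.

State $j$ has occupancy $\mu_\theta(j)=1/(2k(1+\xi_j))$, and these sum to less than $3/8$. Play the preferred actions outside $o'$. At $o'$, put mass $\mu_\theta(j)$ on $j^-$, mass $1/8$ on *buy*, and the rest on *idle*. This policy is feasible, so $J^*=5/8$.

**A good policy nearly determines $\theta$.** Call a policy *good for $\theta$* if it is feasible and $\epsilon$-optimal in that model. Such a policy puts mass at most $\epsilon$ on non-preferred actions outside $o'$. It also has $\lambda(\text{buy})\ge1/8-\epsilon$, so (4) gives $\|J_\phi\|_1\le16\varphi\epsilon$.

Fix a policy that is good for both $\theta$ and $\theta'$. Given a start at $j$ and exit time $\tau$, let $f(j,\tau)$ be the conditional expectation of
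$$(1-\gamma)\sum_t\gamma^t\big(\phi(a_t)-\phi(a^*(s_t))\big).$$
The function $f$ does not depend on the model, because actions do not affect transitions. Let $\mathbb E_\theta$ average over $(j,\tau)$, given a start in a waiting state. Then
$$J^\theta_\phi=\mu_\theta+\tfrac12\mathbb E_\theta f+C,$$
where the contribution $C$ of state $o'$ does not depend on $\theta$. We have $\|f\|_1\le2$ and $\mathbb E_\theta\|f\|_1\le4\epsilon$, so $\mathbb E_\theta\|f\|_1^2\le8\epsilon$.

For $\xi,\xi'\in\{\frac12-\zeta,\frac12\}$, summing a geometric series gives
$$\chi^2\big(\mathrm{Geom}(u\xi')\,\|\,\mathrm{Geom}(u\xi)\big)=\frac{(\xi-\xi')^2}{\xi(2\xi'-\xi-u\xi'^2)}\le12\zeta^2.$$
By Cauchy–Schwarz, $\|\mathbb E_{\theta'}f-\mathbb E_\theta f\|_1\le10\zeta\sqrt\epsilon$. If $\theta$ and $\theta'$ differ in a fraction $d$ of their coordinates, then
$$\tfrac29\zeta d\le\|\mu_\theta-\mu_{\theta'}\|_1\le32\varphi\epsilon+5\zeta\sqrt\epsilon.$$
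Thus $d\le0.06+22.5\sqrt\epsilon\le1/10$.

**Decoding.** Let $\hat\theta$ be any parameter for which $\hat\pi$ is good, or an arbitrary parameter if there is none. Under (P), the expected fraction of wrong coordinates is at most $1/10+1/10<1/4$. Lemma 4 gives $T>2kH/(4096\zeta^2)$. ∎

## Appendix B: Proofs for Section 6

### B.1 Proof of Lemma 1

Write $T=T_0$ and $\Phi_t(v)=\langle b_t,v\rangle+\frac12\langle b_t,v\rangle^2$.

**Update of $\lambda$.** Let $\lambda^*$ be an occupancy measure attaining $J_\kappa^*$. Put $y=(1-1/T)\lambda^*+\lambda^1/T\in K$. Optimality of $\lambda^1$ gives
$$D_\psi(y,\lambda^1)\le\psi(y)-\psi(\lambda^1)\le SA\log T.$$
Put $z=Z_t/4\in[-\frac12,\frac12]$ and $q=\lambda^{t+1}(x_t)/\lambda^t(x_t)$. The three-point inequality for mirror descent yields
$$z\Big(\frac{y(x_t)}{\lambda^t(x_t)}-1\Big)\le D_\psi(y,\lambda^t)-D_\psi(y,\lambda^{t+1})+\big[z(q-1)-(q-1-\log q)\big].$$
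Maximizing over $q$ bounds the bracket by $-z-\log(1-z)\le z^2$. Sum over $t$ and use $Z_t^2/4\le d_t^2/2+\omega^2/H$ to get
$$\sum_tZ_t\frac{y(x_t)}{\lambda^t(x_t)}\le\sum_t\Phi_t(v^t)+\frac\omega H\sum_tr(x_t)+\frac{T\omega^2}H+4SA\log T.\tag{5}$$
The $t$-th term on the left has conditional mean $R_y(v^t)+\omega\langle y,r\rangle/H$. Since $R_{\lambda^*}=0$, this is at least $\omega J^*_\kappa/H-2/T$.

**Update of $v$.** For $v\in[0,1]^S$,
$$\Phi_t(v^t)-\Phi_t(v)=(1+d_t)\langle b_t,v^t-v\rangle-\tfrac12\langle b_t,v^t-v\rangle^2.$$
The projection is nonexpansive and $|1+d_t|\le2$, so this is at most
$$\tfrac12\|v^t-v\|^2_{G_{t-1}}-\tfrac12\|v^{t+1}-v\|^2_{G_t}+2b_t^\top G_t^{-1}b_t.$$
Moreover, $b_t^\top G_t^{-1}b_t=1-\det G_{t-1}/\det G_t\le\log(\det G_t/\det G_{t-1})$. Therefore
$$\sum_t\Phi_t(v^t)\le\min_{v\in[0,1]^S}\sum_t\Phi_t(v)+S/2+2S\log(1+2T).\tag{6}$$

**From samples to $W$.** The power series of $e^{z+z^2/2}$ has nonnegative coefficients, and $e^{3/2}-2<3$. Hence $e^{z+z^2/2}\le1+z+3z^2$ on $[-1,1]$. For fixed $v$, successive conditioning gives
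$$\mathbb E\exp\Big(\sum_t\Phi_t(v)-T\big(R_{\bar\lambda}(v)+3\mathcal E_{\bar\lambda}(v)\big)\Big)\le1.$$
By Jensen's inequality, the expected maximum of the exponent over the grid $\{0,1/T,\dots,1\}^S$ is at most $S\log(T+1)$.

Rounding $v$ down to the grid changes $R+3\mathcal E$ by at most $7/T$. The substitution $v\mapsto\mathbf 1-v$ shows that $\min_v(R+3\mathcal E)=-W$. Thus
$$\mathbb E\min_v\sum_t\Phi_t(v)\le-T\,\mathbb EW(\bar\lambda)+7+S\log(T+1).\tag{7}$$

Take expectations in (5), insert (6) and (7), and use $\mathbb E\sum_tr(x_t)=T\,\mathbb E\langle\bar\lambda,r\rangle$. The terms not proportional to $T$ total at most $17SA\log(1+2T)$. Multiplying by $H/(\omega T)$ proves the lemma. ∎

### B.2 Proof of Lemma 2

We drop the subscript $\bar\lambda$. Let $h(s)=\mathbb E[\gamma^\tau\mid s_0=s]$, $q=\langle\rho,h\rangle$ and $w=h-\gamma P_\pi h$. Then $w\ge0$, and $w$ vanishes outside $\mathcal D_x$. The flow equation for $\mu$ gives $\langle\mu,w\rangle=q/H$. Hence $\langle\bar\mu,w\rangle\le(1-x)q/H$, and
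$$R(h)=q/H-\langle\bar\mu,w\rangle\ge xq/H.\tag{8}$$

Expanding the square and using $h-Q_\pi h\le w$ gives
$$\mathcal E(h)=R(h^2)+2\langle\bar\mu,h\cdot(h-Q_\pi h)\rangle\le R(h^2)+2q/H.$$
For $v\in[0,1]^S$ and $t\in(0,1]$, the definition of $W$ applied to $tv$ gives
$$R(v)\le W/t+3t\,\mathcal E(v).\tag{9}$$
Take $v=h^2$ and $t=1/24$, and note that $\mathcal E(h^2)\le4\mathcal E(h)$. This gives $R(h^2)\le24W+\mathcal E(h)/2$, so $\mathcal E(h)\le48W+4q/H$.

Now take $v=h$ and $t=x/24$ in (9). Together with (8),
$$\frac{xq}H\le\frac{24W}x+6xW+\frac{xq}{2H}.$$
It follows that $q\le60HW/x^2$. ∎

### B.3 Proof of Lemma 3

**Values.** Let $U_k$ be the stock after episode $k$, and put $Y_k=U_{k-1}-U_k$. Each $Y_k$ is a probability vector, and on every run
$$\sum_kY_k=N\bar\mu.\tag{10}$$
Let $\mathbb E_k$ condition on the first $k-1$ episodes. Before the switch, a step at $s$ has mean cost $g_\pi(s)$ and withdraws its discount weight from $U(s)$. After the switch, (2) applies to the remaining weight $m_k$. Rewards lie in $[0,1]$, so
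$$J_{g^i}(\pi_k)\ge\mathbb E_k[\langle Y_k,g^i_\pi\rangle-\Delta m_k],\qquad J_r(\pi_k)\ge\mathbb E_k[\langle Y_k,r_\pi\rangle-m_k].\tag{11}$$
Average over $k$, take expectations, and use (10) and $\bar\lambda\in K$. This proves the first two claims.

**Shortfall of stock.** For the analysis, draw $N$ independent infinite trajectories of $\pi$. Episode $k$ follows the $k$-th trajectory until it switches. Let $X_k(s)=(1-\gamma)\sum_t\gamma^t\mathbf 1\{s_t=s\}$ along the whole trajectory, so that $\mathbb EX_k=\mu$.

A switch removes only surplus, so $U_k\ge\min\{U_{k-1}-X_k,(N-k)\bar\mu\}$. The shortfall $F_k=((N-k)\bar\mu-U_k)_+$ therefore satisfies
$$F_0=0,\qquad F_k\le(F_{k-1}+X_k-\bar\mu)_+.$$
Fix $k$. Unrolling this recursion gives
$$F_{k-1}\le N(\mu-\bar\mu)_++2M,\qquad M(s)=\max_{0\le j<k}\Big|\sum_{i\le j}(X_i(s)-\mu(s))\Big|.$$

Put $x=(N-k+1)/N$. Suppose episode $k$ switches at state $s$ before time $\ell$. Then $U_{k-1}(s)<X_k(s)$, so $Nx\bar\mu(s)<F_{k-1}(s)+X_k(s)$.

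If also $s\notin\mathcal D_{x/4}$, then $\bar\mu(s)\ge\frac34\mu(s)$ and $(\mu-\bar\mu)_+(s)\le x\mu(s)/4$. Thus $2M(s)+X_k(s)>Nx\mu(s)/2$, which implies
$$M(s)>Nx\mu(s)/8\qquad\text{or}\qquad X_k(s)>Nx\mu(s)/4.\tag{12}$$

**Weight of the switch.** Only states with $\mu(s)>0$ are visited. For such a state, let $\tau_s$ be its first visit on trajectory $k$. Put $q_s=\mathbb E\gamma^{\tau_s}$ and $n_s=\sum_{t\ge0}\gamma^tP_\pi^t(s,s)$.

The Markov property gives $\mu(s)=(1-\gamma)q_sn_s$. Expanding the square and conditioning on the earlier visit gives
$$\mathbb EX_k(s)^2\le2(1-\gamma)\mu(s)n_s=2\mu(s)^2/q_s.$$
By Kolmogorov's maximal inequality, the first event in (12) has probability at most $128/(Nx^2q_s)$. It is independent of trajectory $k$, and a switch at $s$ has $m_k\le\gamma^{\tau_s}$. So it contributes at most $128/(Nx^2)$ to $\mathbb Em_k$. By Markov's inequality, the second event contributes at most $4/(Nx)$.

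By Lemma 2, switches inside $\mathcal D_{x/4}$ contribute at most $960HW/x^2$. Switches at time $\ell$ contribute at most $\gamma^\ell$. Summing over states,
$$\mathbb Em_k\le\gamma^\ell+\min\{1,a/x^2\},\qquad a=960HW+132S/N.$$
Average over $x=1/N,2/N,\dots,1$. The last term is nonincreasing in $x$, so its average is at most $\int_0^\infty\min\{1,a/x^2\}\,dx=2\sqrt a\le62\sqrt{HW+S/N}$. ∎

### B.4 Proof of Theorem 4

**Parameters.** Set
$$\kappa=\epsilon\varphi/2,\qquad\alpha=\epsilon/(10^5B),\qquad\omega=\alpha/B,\qquad\ell=\lceil H\log(1/\alpha)\rceil,\qquad N\ge S/\alpha^2.$$
Let $T_0$ be the least positive integer with $17SAH\log(1+2T_0)\le\alpha^2T_0$. Then $T_0=O(SAHL/\alpha^2)$ and $\ell=O(HL)$. One run of both algorithms uses at most $T_0+N\ell$ queries.

**Sensitivity.** We use two facts, valid for any policy and any $x\ge0$:
$$J_\kappa^*\ge J^*-\epsilon/2,\qquad\qquad J_g\ge(\kappa-x)\mathbf 1\ \Longrightarrow\ J_r\le J_\kappa^*+2x/\varphi.\tag{13}$$
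For the first, mix an optimal policy with a policy attaining the margin, giving the latter weight $\epsilon/2$. This is Lemma 3 of Bai et al. (2022). For the second, mix the given policy in the same way, with weight $x/(\varphi-\kappa+x)\le2x/\varphi$. If $\varphi=\Delta=0$, then $\kappa=0$ and only $x=0$ is needed. Both facts are then immediate, with $2x/\varphi$ read as $0$.

**One run.** Put $\bar m=\mathbb E[\hat m\mid\bar\lambda]$ and
$$\Gamma=J_\kappa^*-\langle\bar\lambda,r\rangle+2B\bar m.$$
By convexity, $\mathbb E[\lambda^{\hat\pi}\mid\bar\lambda]$ is an occupancy measure. Applying Lemma 3 and (13) to it gives $\langle\bar\lambda,r\rangle\le J_\kappa^*+B\bar m$. Hence $\Gamma\ge B\bar m\ge0$.

Lemma 3 also gives
$$2\bar m\le126\alpha+124\sqrt{HW}\le HW/\alpha+3970\alpha.$$
Lemma 1 gives $\mathbb E[\langle\bar\lambda,r\rangle-BHW/\alpha]\ge J^*_\kappa-2B\alpha$. Combining these,
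$$B\,\mathbb E\hat m\le\mathbb E\Gamma\le4000B\alpha=\epsilon/25.\tag{14}$$

**Part (a).** Take one run with $N=\lceil S/\alpha^2\rceil$. Since $\Delta\le\varphi B/2$, Lemma 3, (13) and (14) give
$$\mathbb EJ_g(\hat\pi)\ge(\kappa-\epsilon\varphi/50)\mathbf 1\ge0,\qquad\mathbb EJ_r(\hat\pi)\ge J_\kappa^*-\mathbb E\Gamma\ge J^*-\epsilon.$$

**Part (b).** Put $\eta=\epsilon\varphi/12$. Perform $n=\lceil\log_2(2/\delta)\rceil$ independent runs with
$$N=\Big\lceil\frac S{\alpha^2}+\frac8{\eta^2}\log\frac{2n(I+1)}\delta\Big\rceil.$$
Return the run with the largest observed score $\langle\bar\lambda,r\rangle-2B\hat m$.

The variables inside the expectations in (11) lie in intervals of length at most $4$. Apply the Azuma–Hoeffding inequality, (10) and a union bound. With probability at least $1-\delta/2$, every run satisfies
$$J_g(\hat\pi)\ge(\kappa-\Delta\hat m-\eta)\mathbf 1,\qquad J_r(\hat\pi)\ge\langle\bar\lambda,r\rangle-\hat m-\eta.\tag{15}$$

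Let $\hat\Gamma=J_\kappa^*-\langle\bar\lambda,r\rangle+2B\hat m$. It is at most the nonnegative variable $\Gamma+2B\hat m$, whose mean is at most $3\epsilon/25$ by (14). By Markov's inequality, each run has $\hat\Gamma\le\epsilon/4$ with probability at least $1/2$. The selected run minimizes $\hat\Gamma$, so it has $\hat\Gamma\le\epsilon/4$ with probability at least $1-\delta/2$.

Suppose both events occur. For the selected run, (13) and (15) give $\langle\bar\lambda,r\rangle\le J_\kappa^*+B\hat m+3\eta/\varphi$. Hence $B\hat m\le\hat\Gamma+\epsilon/4\le\epsilon/2$, and so $\Delta\hat m\le\epsilon\varphi/4$. Substituting into (15),
$$J_g(\hat\pi)\ge\epsilon\varphi\big(\tfrac12-\tfrac14-\tfrac1{12}\big)\mathbf 1\ge0,\qquad J_r(\hat\pi)\ge J_\kappa^*-\hat\Gamma-\eta\ge J^*-\epsilon.$$
The total budget $n(T_0+N\ell)$ has the stated order. ∎
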